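# THE EXACT UNIVERSAL STEP BOUND FOR THE TWO-STAGE MIRROR DESCENT METHOD AND ITS CONVERGENCE ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study Popov's two-stage method with Bregman projections for finite-dimensional variational inequalities with a pseudomonotone $L$-Lipschitz operator. Semenov stated its convergence for steps $\lambda<(\sqrt2-1)\sigma/L$, where $\sigma$ is the strong convexity constant of the distance generating function. For functions that are continuously differentiable on the feasible set, we prove convergence in any norm for all $0<\lambda\le\sigma/(2L)$, including the endpoint. This range is exact for the class: for every larger step, some smooth distance makes the method cycle on an unconstrained bilinear problem in $\mathbb R^4$. We also prove convergence when the gradient of the function is unbounded near the boundary, provided that the set is locally polyhedral and the function is Dini continuous there. In this case the endpoint requires one more condition, which the entropy satisfies.*

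**Keywords:** *variational inequality, pseudomonotonicity, Bregman distance, Kullback–Leibler distance, optimistic mirror descent, exact step bound, convergence.*

## INTRODUCTION

The extragradient method of Korpelevich [1] evaluates the operator of a variational inequality twice per iteration. Popov's method [2] needs only one evaluation, but it takes a smaller step. The mirror descent idea of Nemirovski and Yudin [3] adapts such methods to the geometry of the feasible set. It was applied to the first method by Nemirovski [4] and to the second by Semenov [5]. The latter scheme is also known as optimistic mirror descent. The main theorem of [5] states that its iterates converge for every pseudomonotone $L$-Lipschitz operator if $\lambda<(\sqrt2-1)\sigma/L$. This theorem raises two questions.

The first concerns the step. For the Euclidean distance, the range $\lambda<1/(2L)$ is now standard [6–8]. Without constraints the Euclidean threshold is $1/(\sqrt3L)$. These two Euclidean bounds and their tightness are the subject of [9] (we cite this e-print from memory and do not use it). The related forward-reflected-backward method converges for $\lambda<1/(2L)$ [10], and on general monotone inclusions it can fail already at $\lambda=1/(2L)$ [11]. For Bregman distances, efficiency estimates for methods with one operator evaluation are given in [12–14]. To our knowledge, the exact range of steps for the method of [5] has not been determined.

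The second question concerns the boundary. As Orabona [15] explains, the proof in [5] passes to the limit in the gradient of the distance generating function, and so does not apply to the Kullback–Leibler distance. For that distance, convergence is proved in [15] for smooth convex–concave saddle problems on a product of two simplexes with $\lambda<1/(3L)$. For matrix games, linear convergence with steps up to $1/2$ (for normalized payoffs) is obtained in [16]. These two theorems do not cover pseudomonotone operators or other distances.

The present paper addresses both questions.

- If the distance generating function is continuously differentiable on the feasible set, the method converges for $0<\lambda\le\sigma/(2L)$, in any norm and on any closed convex set (Theorem 1). At the endpoint the usual dissipation estimate degenerates, and we analyze its equality case.
- No larger step is valid for all such functions, even for a skew-symmetric linear operator, the Euclidean norm, and no constraints (Theorem 2). In particular, the threshold $1/(\sqrt3L)$ does not carry over to Bregman distances.
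- Theorem 1 also allows boundary points without a gradient, if the set is polyhedral and the function is Dini continuous near them. Separability is not needed. For the Kullback–Leibler distance we obtain convergence for all pseudomonotone Lipschitz operators and all $0<\lambda\le1/(2L)$, which contains the theorem of [15].

## PROBLEM STATEMENT AND AUXILIARY INFORMATION

Let $E$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$. Its dual $E^*$ has the norm $\|\cdot\|_*$, and $(a,b)$ is the value of $a\in E^*$ at $b\in E$. The problem is to find

$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C. \tag{1}$$

Its solution set is denoted by $S$. As in [5], we suppose throughout that:

- $C\subseteq E$ is closed and convex, and $S\ne\varnothing$;
- $A:C\to E^*$ satisfies $\|Ax-Ay\|_*\le L\|x-y\|$ on $C$, where $L>0$;
- $A$ is pseudomonotone: for $x,y\in C$, the inequality $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$.

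Let $\varphi$ be convex and continuous on $C$ and equal to $+\infty$ outside $C$. The set $C^0=\{x\in C:\partial\varphi(x)\neq\varnothing\}$ contains $\operatorname{ri}C$. We call $\varphi$ a *distance generating function* with constant $\sigma>0$ if $\partial\varphi$ has a continuous selection $\nabla\varphi$ on $C^0$ and

$$d(a,b):=\varphi(a)-\varphi(b)-(\nabla\varphi(b),a-b)\ge\frac\sigma2\|a-b\|^2\quad\forall\,a\in C,\ b\in C^0. \tag{2}$$

The continuously differentiable case is $C^0=C$. For $x\in C^0$ and $g\in E^*$ put

$$\pi_x(-g)=\arg\min_{y\in C}\{(g,y-x)+d(y,x)\}.$$

It is known [5, 17] that $x^+=\pi_x(-g)$ is uniquely defined, lies in $C^0$, and satisfies

$$(g+\nabla\varphi(x^+)-\nabla\varphi(x),\,w-x^+)\ge0\quad\forall\,w\in C. \tag{3}$$

By the definition of $d$, this can be written as

$$d(w,x^+)\le d(w,x)-d(x^+,x)+(g,w-x^+)\quad\forall\,w\in C. \tag{4}$$

We will use two elementary properties of $\varphi$.

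(P1) *For $b\in C^0$ we have $d(w,b)=o(\|w-b\|)$ as $w\to b$ in $C$.* For $w\in\operatorname{ri}C$ this follows from $0\le d(w,b)\le(\nabla\varphi(w)-\nabla\varphi(b),w-b)$. It extends to $w\in C$ by the continuity of $\varphi$.

(P2) *For $a,b\in C$ the function $t\mapsto\varphi(a+t(b-a))-\frac\sigma2t^2\|b-a\|^2$ is convex on $[0,1]$.* If $a,b\in\operatorname{ri}C$, inequality (2) gives a supporting line at every $t$. The general case follows by continuity.

The following two conditions restrict only the points of $C\setminus C^0$.

**Condition (B).** Every point of $C\setminus C^0$ has a neighborhood in $C$ that is a polytope $P$, and the modulus of continuity $\omega$ of $\varphi$ on $P$ satisfies the Dini condition $\int_0^1\omega(t)t^{-1}dt<\infty$.

**Condition (Q).** If $\varphi$ is a quadratic polynomial on a segment $[a,b]\subseteq C$ with $a\ne b$, then $a,b\in C^0$.

Condition (Q) is needed only for the step $\lambda=\sigma/(2L)$.

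**Remark 1.** Both conditions hold trivially if $C^0=C$. Condition (B) holds for every polyhedron $C$ and every locally Hölder $\varphi$. The polyhedrality assumption is natural here. The proof in [5] uses the implication $x_k\to x\Rightarrow d(x,x_k)\to0$. For a continuous Legendre function on a convex body, this implication holds if and only if the body is a polytope [18, Theorem 1].

## THE TWO-STAGE MIRROR DESCENT METHOD

We consider the method of [5] without any modification.

**Algorithm 1**

Choose $x_1\in C^0$, $y_1\in C$, and $\lambda>0$. For $n\ge1$ compute

$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n).$$

Replacing $(\varphi,\lambda)$ by $(\varphi/\sigma,\lambda/\sigma)$ changes neither the iterates nor conditions (B) and (Q). We therefore assume in Lemmas 1–4 that

$$\sigma=1,\qquad \lambda L\le\tfrac12 .$$

Put $g_n=\lambda Ay_n$ and

$$\alpha_n=\|y_n-x_n\|,\qquad\beta_n=\|x_{n+1}-y_n\|,\qquad\delta_n=\|g_n-g_{n-1}\|_*,$$

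$$V_n(w)=d(w,x_n)+\tfrac12\beta_{n-1}^2\ \ge\ \tfrac12\|w-x_n\|^2\qquad(w\in C,\ n\ge2).$$

## PROOF OF THE CONVERGENCE OF THE METHOD

We begin with an energy estimate. It rests on the Lipschitz property of the mapping $\pi_x$, a device familiar from the Euclidean case [6, 7]. We keep the remainder terms, since the endpoint argument needs them.

**LEMMA 1.** For $n\ge2$ and all $w\in C$,

$$V_{n+1}(w)\le V_n(w)-(g_n,y_n-w)-\rho_n, \tag{5}$$

where $\rho_n$ is the following sum of six nonnegative terms:

$$\begin{aligned}\rho_n={}&\big[d(y_n,x_n)-\tfrac12\alpha_n^2\big]+\big[d(x_{n+1},y_n)-\tfrac12\beta_n^2\big]+\big[\delta_n\beta_n-(g_{n-1}-g_n,x_{n+1}-y_n)\big]\\&+\delta_n(\delta_n-\beta_n)+\big[\tfrac14(\alpha_n+\beta_{n-1})^2-\delta_n^2\big]+\tfrac14(\alpha_n-\beta_{n-1})^2 .\end{aligned} \tag{6}$$

For $z\in S$ the sequence $(V_n(z))$ is nonincreasing. The sequences $(x_n)$ and $(y_n)$ are bounded, and $\rho_n\to0$.

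**Proof.** For $n\geq2$ we have $x_{n+1}=\pi_{x_n}(-g_n)$ and $y_n=\pi_{x_n}(-g_{n-1})$. Apply (4) to $x_{n+1}$ with test point $w$, apply it to $y_n$ with test point $x_{n+1}$, and add the results:

$$d(w,x_{n+1})\le d(w,x_n)-d(y_n,x_n)-d(x_{n+1},y_n)+(g_{n-1}-g_n,x_{n+1}-y_n)-(g_n,y_n-w).$$

This is (5), because the terms of (6) add up to

$$d(y_n,x_n)+d(x_{n+1},y_n)-(g_{n-1}-g_n,x_{n+1}-y_n)+\tfrac12\beta_{n-1}^2-\tfrac12\beta_n^2 .$$

The first three terms of (6) and the last one are clearly nonnegative. Write (3) for each of the points $x_{n+1}$, $y_n$, using the other as the test point. Adding the two inequalities and using (2) gives

$$\beta_n^2\le(\nabla\varphi(x_{n+1})-\nabla\varphi(y_n),x_{n+1}-y_n)\le(g_{n-1}-g_n,x_{n+1}-y_n)\le\delta_n\beta_n .$$

Consequently,

$$\beta_n\le\delta_n\le\lambda L\|y_n-y_{n-1}\|\le\lambda L(\alpha_n+\beta_{n-1}), \tag{7}$$

so the fourth and fifth terms are also nonnegative.

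For $z\in S$, pseudomonotonicity gives $(g_n,y_n-z)\ge0$. Thus $V_{n+1}(z)\le V_n(z)-\rho_n$. It follows that $\sum\rho_n<\infty$ and that $(x_n)$ and $(\beta_n)$ are bounded. Hence $(y_n)$ is bounded too. ■

The next lemma describes equality in (2). For $u,v\in E^*$ we write $u\simeq v$ if $u-v$ vanishes on $C-C$.

**LEMMA 2.** Let $a,b\in C^0$, $\|b-a\|=\beta>0$, and $d(b,a)=\frac12\beta^2$. If $j\in E^*$ satisfies $\|j\|_*=\beta$ and $(j,b-a)=\beta^2$, then $\nabla\varphi(b)-\nabla\varphi(a)\simeq j$.

**Proof.** By (2) and (P2), the function $t\mapsto d(a+t(b-a),a)-\frac12t^2\beta^2$ is nonnegative and convex on $[0,1]$. It vanishes at both ends, so it is identically zero. Differentiating at $t=1$ by means of (P1), we get

$$(\nabla\varphi(b)-\nabla\varphi(a),b-a)=\beta^2.$$

The left side equals $d(a,b)+d(b,a)$, so $d(a,b)=\frac12\beta^2$. Moreover, $u=\nabla\varphi(b)-\nabla\varphi(a)-j$ satisfies $(u,b-a)=0$.

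For $w\in C$ we have

$$d(w,a)\ge\tfrac12\|w-a\|^2\ge(j,w-a)-\tfrac12\beta^2,$$

with equality at $w=b$. Hence $b=\pi_a(j)$, and (3) gives $(u,w-b)\ge0$. Interchanging $a$ and $b$ and replacing $j$ by $-j$ gives $(u,w-a)\le0$. Since $(u,b-a)=0$, it follows that $(u,w-a)=0$ for all $w\in C$. ■

**LEMMA 3.** Suppose that $\lambda L<\frac12$, or that $\lambda L=\frac12$ and (Q) holds. Then $\alpha_n\to0$ and $\beta_n\to0$.

**Proof.** By (7), the fifth term of (6) is at least $(\frac14-\lambda^2L^2)(\alpha_n+\beta_{n-1})^2$. This settles the case $\lambda L<\frac12$.

Let $\lambda L=\frac12$. The last three terms of (6) tend to zero, so by (7)

$$\delta_n-\beta_n\to0,\qquad\tfrac12(\alpha_n+\beta_{n-1})-\delta_n\to0,\qquad\alpha_n-\beta_{n-1}\to0. \tag{8}$$

It suffices to exclude a subsequence with $\alpha_{n_k}\to\beta>0$. Suppose that one exists. After a diagonal extraction, $x_{n_k+m}\to\bar x_m$ and $y_{n_k+m}\to\bar y_m$ as $k\to\infty$ for every $m\ge0$. Put $\bar g_m=\lambda A\bar y_m$. Relations (7) and (8) give, for all $m\geq 0$,

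$$\|\bar y_m-\bar x_m\|=\|\bar x_{m+1}-\bar y_m\|=\|\bar g_{m+1}-\bar g_m\|_*=\beta,\qquad\|\bar y_{m+1}-\bar y_m\|=2\beta. \tag{9}$$

We first check that these limit points lie in $C^0$. The functions

$$t\mapsto d(x_n+t(y_n-x_n),x_n)-\tfrac12t^2\alpha_n^2$$

are convex and nonnegative on $[0,1]$. They vanish at $0$ and do not exceed $\rho_n$ at $1$, so they tend to zero uniformly. Therefore $\varphi(\bar x_m+t(\bar y_m-\bar x_m))-\frac12t^2\beta^2$ is a limit of affine functions of $t$, and is itself affine. By (Q), $\bar x_m,\bar y_m\in C^0$.

We can now use the continuity of $\nabla\varphi$ to pass to the limit in the first three terms of (6) and in (3). For $m\ge1$ we obtain

$$d(\bar y_m,\bar x_m)=d(\bar x_{m+1},\bar y_m)=\tfrac12\beta^2,\qquad(\bar g_{m-1}-\bar g_m,\bar x_{m+1}-\bar y_m)=\beta^2, \tag{10}$$

$$(\bar g_m+\nabla\varphi(\bar y_{m+1})-\nabla\varphi(\bar x_{m+1}),\ \bar y_m-\bar y_{m+1})\ge0. \tag{11}$$

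Choose $j_m\in E^*$ with $\|j_m\|_*=\beta$ and $(j_m,\bar y_{m+1}-\bar y_m)=2\beta^2$. By (9), the value of $j_m$ on each of the vectors $\bar y_{m+1}-\bar x_{m+1}$ and $\bar x_{m+1}-\bar y_m$ must be $\beta^2$. In view of (9) and (10), three applications of Lemma 2 give

$$\nabla\varphi(\bar y_{m+1})-\nabla\varphi(\bar x_{m+1})\simeq j_m\simeq\nabla\varphi(\bar x_{m+1})-\nabla\varphi(\bar y_m)\simeq\bar g_{m-1}-\bar g_m. \tag{12}$$

Thus $\nabla\varphi(\bar y_{m+1})+2\bar g_m\simeq\nabla\varphi(\bar y_m)+2\bar g_{m-1}$. So there is a single $\ell\in E^*$ with $\nabla\varphi(\bar y_m)-\ell\simeq-2\bar g_{m-1}$ for all $m\ge1$.

Substituting (12) into (11) gives $(\bar g_{m-1},\bar y_m-\bar y_{m+1})\ge0$, that is,

$$(\nabla\varphi(\bar y_m)-\ell,\ \bar y_{m+1}-\bar y_m)\ge0.$$

By (2) and (9),

$$\varphi(\bar y_{m+1})-(\ell,\bar y_{m+1})\ge\varphi(\bar y_m)-(\ell,\bar y_m)+2\beta^2\quad\forall\,m\ge1 .$$

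This is impossible, since all the $\bar y_m$ lie in a compact subset of $C$. ■

We turn to the cluster points. Estimate (14) below is the pseudomonotone counterpart of [15, Lemma 9], and the idea of measuring the weight of the violated directions comes from that paper. The argument in [15] continues with an inequality specific to the Kullback–Leibler distance. We use instead estimate (16), which involves only the continuity properties of $\varphi$.

**LEMMA 4.** Suppose that (B) holds and $\alpha_n,\beta_n\to0$. If $x_{n_k}\to\bar x$, then $V_{n_k}(\bar x)\to0$ and $\bar x\in S$.

**Proof.** If $\bar x\in C^0$, we argue as in [5]. The first assertion follows from the continuity of $\nabla\varphi$. The second follows by passing to the limit in (3), written for $x_{n_k+1}$.

Let $\bar x\notin C^0$, and let $P$ be the polytope from (B). If $x\in C^0$ is close to $\bar x$, then $x\in P$ and $2x-\bar x\in P$. Indeed, the latter point satisfies the constraints of $P$ that are active at $\bar x$ by linearity, and the others by continuity. Hence (cf. [18])

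$$0\le d(\bar x,x)\le\varphi(\bar x)-2\varphi(x)+\varphi(2x-\bar x)\to0\quad\text{as }x\to\bar x .$$

This proves that $V_{n_k}(\bar x)\to0$.

Assume that $\bar x\notin S$. Since $C$ is convex and $P$ is a neighborhood of $\bar x$ in $C$, some vertex $w$ of $P$ satisfies $(A\bar x,w-\bar x)<0$. Let $G$ be the convex hull of all such vertices. By continuity, there are $r,\kappa>0$ such that $U=\{y\in C:\|y-\bar x\|\le2r\}$ is contained in $P$ and $\lambda(Ay,y-q)\ge\kappa$ for all $y\in U$, $q\in G$. Summing (5) and using $V_{n+k}(q)\ge0$, we find that for $n\geq 2$

$$y_n,\dots,y_{n+k-1}\in U\quad\Longrightarrow\quad V_n(q)\ge\kappa k\quad\forall\,q\in G. \tag{13}$$

We will show that $y_n\in U$ for all large $n$, which contradicts (13).

*Step 1: the growth of $V_n(\bar x)$.* Let $y_n\in U$. Write $y_n$ as a convex combination of the vertices of $P$, and group together the vertices that lie in $G$. This gives

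$$y_n=(1-t_n)p_n+t_nq_n,\qquad t_n\in[0,1],\quad q_n\in G,\quad p_n\in P,\quad(A\bar x,p_n-\bar x)\ge0.$$

If $t_n=1$ we take $p_n=\bar x$, and if $t_n=0$ we take any $q_n\in G$.

Pseudomonotonicity gives $(Ap_n,p_n-\bar x)\ge0$. The function $y\mapsto\lambda(Ay,y-\bar x)$ is Lipschitz on $P$, and $\|y_n-p_n\|\le Dt_n$, where $D=\operatorname{diam}P$. Hence $(g_n,y_n-\bar x)\ge-Kt_n$ with a constant $K>0$ independent of $n$. By (5),

$$V_{n+1}(\bar x)\le V_n(\bar x)+Kt_n. \tag{14}$$

*Step 2: a summable bound for $t_n$.* For $t\in[0,1]$ put

$$\gamma(t)=\max_{p,q\in P}\big\{(1-t)\varphi(p)+t\varphi(q)-\varphi((1-t)p+tq)\big\}.$$

The expression in braces is concave in $t$ and vanishes at $t=0$, so $\gamma(t)/t$ is nonincreasing. Also $0\le\gamma(t)\le\omega(Dt)+t\,\omega(D)$.

For $s\in\mathbb R$, let $\mu(s)$ be the length of the interval $\{t\in(0,1]:\gamma(t)\ge st\}$. The function $\mu$ is nonincreasing, and $\gamma(t)\ge st$ implies $t\le\mu(s)$. By Fubini's theorem and (B),

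$$\int_0^\infty\mu(s)\,ds=\int_0^1\frac{\gamma(t)}t\,dt<\infty. \tag{15}$$

Consider the function

$$W_n(w)=d(w,x_n)-d(y_n,x_n)+(g_{n-1},w-y_n).$$

It vanishes at $y_n$, and it is nonnegative on $C$ by the definition of $y_n$. It differs from $\varphi$ by an affine function. Therefore

$$t_nW_n(q_n)\le(1-t_n)W_n(p_n)+t_nW_n(q_n)-W_n(y_n)\le\gamma(t_n).$$

The sequences $(g_n)$, $(y_n)$, $(\beta_n)$ are bounded, and $d(y_n,x_n)\le\rho_n+\frac12\alpha_n^2$. So $W_n\ge V_n-M$ on $P$ with a constant $M$ independent of $n$. Together with (13), this gives

$$y_n,\dots,y_{n+k-1}\in U\quad\Longrightarrow\quad t_n\le\mu(\kappa k-M). \tag{16}$$

*Step 3: the iterates remain in $U$.* By (15), there is an integer $k_0\geq1$ with

$$K\sum_{k>k_0}\mu(\kappa k-M)<\frac{r^2}{16}.$$

Choose $m\ge2$ such that $V_m(\bar x)<r^2/16$ and

$$\alpha_n\le r/2,\qquad\|y_{n+1}-y_n\|\le r/k_0\qquad\forall\,n\ge m.$$

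We prove by induction that $V_n(\bar x)<r^2/8$ for all $n\ge m$. Suppose that this holds for $m\le n\le N$. For these $n$ we have $\|x_n-\bar x\|<r/2$, and so $\|y_n-\bar x\|<r$. Hence $y_m,\dots,y_{N+k_0}\in U$. By (14) and (16),

$$V_{N+1}(\bar x)\le V_m(\bar x)+K\sum_{n=m}^N\mu\big(\kappa(N+k_0+1-n)-M\big)<\frac{r^2}8 .$$

The induction is complete. Thus $y_n\in U$ for all $n\ge m$, contrary to (13). ■

We can now state the main result, for an arbitrary $\sigma>0$.

**THEOREM 1.** Let $C$ be closed and convex, let $A$ be pseudomonotone and $L$-Lipschitz on $C$, and let $S\ne\varnothing$. Let $\varphi$ be a distance generating function with constant $\sigma$ that satisfies (B). Suppose that

$$0<\lambda\le\frac{\sigma}{2L},$$

and, in the case of equality, that (Q) holds. Then, for all initial points, the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge to a common point of $S$.

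In particular, if $C^0=C$, convergence holds for all $\lambda\in(0,\sigma/(2L)]$ with no further conditions.

**Proof.** Normalize $\sigma=1$. By Lemma 1, some subsequence $(x_{n_k})$ converges to a point $\bar x\in C$. By Lemmas 3 and 4, $\bar x\in S$ and $V_{n_k}(\bar x)\to0$. The sequence $(V_n(\bar x))$ is nonincreasing by Lemma 1, so it tends to zero. Hence $x_n\to\bar x$. Since $\alpha_n\to0$, also $y_n\to\bar x$. ■

**Remark 2.** Condition (B) was used at only one cluster point of $(x_n)$. It can be dropped if some cluster point lies in $C^0$, which is the situation that the argument of [5] covers.

We apply the theorem to the entropic method of [5] on a product of scaled simplexes. For $r_1,\dots,r_p>0$ let

$$C=\prod_{k=1}^p\Big\{x_k\in\mathbb R_+^{m_k}:\sum_ix_{k,i}=r_k\Big\},\qquad\varphi(x)=\sum_{k,i}\frac{x_{k,i}}{r_k}\ln\frac{x_{k,i}}{r_k},\qquad\|x\|^2=\sum_{k}\frac{\|x_k\|_1^2}{r_k^2}.$$

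With the iteration number as a superscript, Algorithm 1 reads

$$x^{n+1}_{k,i}=\frac{r_k\,x^n_{k,i}\,e^{-\lambda r_k(Ay^n)_{k,i}}}{\sum_jx^n_{k,j}\,e^{-\lambda r_k(Ay^n)_{k,j}}},\qquad y^{n+1}_{k,i}=\frac{r_k\,x^{n+1}_{k,i}\,e^{-\lambda r_k(Ay^n)_{k,i}}}{\sum_jx^{n+1}_{k,j}\,e^{-\lambda r_k(Ay^n)_{k,j}}}. \tag{17}$$

**COROLLARY 1.** Let $A$ be pseudomonotone and $L$-Lipschitz on this set $C$ in the above norm. Let $x^1\in\operatorname{ri}C$, $y^1\in C$, and $0<\lambda\le1/(2L)$. Then both sequences in (17) converge to the same solution of (1).

**Proof.** The set $S$ is nonempty because $C$ is compact and $A$ is continuous. Pinsker's inequality gives $\sigma=1$. Condition (B) holds because $C$ is a polytope and $t\ln t$ is Hölder continuous on $[0,1]$.

On an open segment $\{a+te: 0<t<1\}\subseteq C$ with $e\neq0$, the second derivative of $\varphi$ with respect to $t$ is

$$\sum_{e_{k,i}\ne0}\frac{e_{k,i}^2}{r_k(a_{k,i}+te_{k,i})}.$$

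This function of $t$ is strictly convex, so it is not constant. Thus $\varphi$ is quadratic on no segment, and (Q) holds. ■

## EXACTNESS OF THE STEP BOUND

We now show that the constant $1/2$ cannot be increased. The example combines a fast rotation with a slow one. For $\lambda L/\sigma>1/2$, the fast rotation is compatible with strong convexity from each point to the next, but not for all pairs of points. The slow rotation repairs the remaining pairs.

**THEOREM 2.** Let $\sigma,L>0$ and $\lambda>\sigma/(2L)$. Let $C=E=\mathbb R^2\times\mathbb R^2$ with the Euclidean norm, and let $A(p,q)=L(-q,p)$. Then there is a distance generating function $\varphi\in C^\infty(E)$, with constant $\sigma$ and a Lipschitz gradient, for which Algorithm 1 has a nonconstant periodic trajectory. If $\lambda<\sigma/(\sqrt3L)$, this trajectory attracts all trajectories that start sufficiently close to it.

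**Proof.** By scaling, we may assume that $\sigma=L=1$. Identify $E$ with $\mathbb C^2$, with the scalar product $(a,b)=\operatorname{Re}(a_1\bar b_1+a_2\bar b_2)$. Then $Ay=iy$. This operator is monotone and $1$-Lipschitz, and $S=\{0\}$. Algorithm 1 becomes

$$\nabla\varphi(x_{n+1})=\nabla\varphi(x_n)-i\lambda y_n,\qquad\nabla\varphi(y_{n+1})=\nabla\varphi(x_{n+1})-i\lambda y_n. \tag{18}$$

*Step 1: one rotating coordinate.* For $\theta\in(0,\pi)$ and $n\in\mathbb Z$ put

$$\eta_n^\theta=e^{-in\theta},\qquad u_n^\theta=\frac{i\lambda\,\eta_n^\theta}{1-e^{-i\theta}},\qquad v_n^\theta=u_n^\theta-i\lambda\eta_{n-1}^\theta .$$

Then $u_{n+1}^\theta=u_n^\theta-i\lambda\eta_n^\theta$. Since $(1-e^{-i\theta})^{-1}=\frac12-\frac i2\cot\frac\theta2$, we have $v_n^\theta-\eta_n^\theta=(X+iY)\eta_n^\theta$, where

$$X=\lambda\Big(\frac12\cot\frac\theta2+\sin\theta\Big)-1,\qquad Y=\lambda\Big(\frac12-\cos\theta\Big).$$

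Therefore, independently of $n$,

$$F_\theta(k):=\operatorname{Re}\Big[(v_n^\theta-\eta_n^\theta)\,\overline{(\eta_n^\theta-\eta_{n+k}^\theta)}\Big]=X(1-\cos k\theta)+Y\sin k\theta .$$

Put $\varepsilon=2\lambda-1>0$. For $k\equiv0,1,2,3\pmod4$, the values of $F_{\pi/2}(k)$ are $0$, $2\lambda-1$, $3\lambda-2$, $\lambda-1$, respectively. Thus

$$F_{\pi/2}(1)=\varepsilon,\qquad F_{\pi/2}(k)>-\tfrac12\quad\forall\,k. \tag{19}$$

Now fix $\theta=2\pi/N$, where $N\ge8$ is a multiple of $4$ so large that

$$\varepsilon\Big(\frac\lambda{2\sin\theta}-1\Big)\ge\frac12. \tag{20}$$

For $1\le k\le N-1$ we can write

$$F_\theta(k)=(1-\cos k\theta)\Big(X+Y\cot\frac{k\theta}2\Big).$$

The identity $(1-\cos\theta)\cot\frac\theta2=\sin\theta$ gives

$$F_\theta(1)=(1-\cos\theta)(2\lambda\sin\theta-1). \tag{21}$$

Let $2\le k\le N-1$. Then $\cot\frac{k\theta}2\le\cot\theta$, while $-\frac\lambda2\le Y<0$ and $\cot\theta>0$. Hence

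$$X+Y\cot\frac{k\theta}2\ge\frac\lambda2\Big(\cot\frac\theta2-\cot\theta\Big)-1=\frac\lambda{2\sin\theta}-1 .$$

Since $1-\cos k\theta\ge1-\cos\theta$, inequality (20) yields

$$F_\theta(k)\ge\frac{1-\cos\theta}{2\varepsilon},\qquad2\le k\le N-1. \tag{22}$$

*Step 2: the function $\varphi$.* Let $R=\sqrt{\varepsilon/(1-\cos\theta)}$. Define the $N$-periodic sequences

$$\hat y_n=(\eta_n^{\pi/2},R\eta_n^\theta),\qquad\hat u_n=(u_n^{\pi/2},Ru_n^\theta),\qquad\hat v_n=(v_n^{\pi/2},Rv_n^\theta),\qquad s_n=\hat v_n-\hat y_n .$$

They satisfy

$$(s_n,\hat y_n-\hat y_{n+k})=F_{\pi/2}(k)+R^2F_\theta(k)>0,\qquad1\le k\le N-1. \tag{23}$$

For $k=1$, the sum equals $2\lambda\varepsilon\sin\theta$ by (19) and (21). For the other $k$, it is positive by (19) and (22).

Consider the convex Lipschitz function

$$h_0(y)=\max_{1\le n\le N}(s_n,y-\hat y_n).$$

By (23), it coincides with the affine function $(s_n,y-\hat y_n)$ in a neighborhood of $\hat y_n$. Let $h$ be the convolution of $h_0$ with a smooth even probability density of sufficiently small support. Then $h$ is convex and infinitely differentiable, its gradient is Lipschitz, and $h=h_0$ near every $\hat y_n$. Put

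$$\varphi(y)=\tfrac12\|y\|^2+h(y).$$

This function satisfies (2) with $\sigma=1$, and $\nabla\varphi$ is a diffeomorphism of $E$. For some $r_0>0$ and all $n$,

$$\nabla\varphi(\hat y_n+f)=\hat v_n+f\qquad\text{if }\|f\|\le r_0. \tag{24}$$

Define $\hat x_n$ by $\nabla\varphi(\hat x_n)=\hat u_n$. We have $\hat u_{n+1}=\hat u_n-i\lambda\hat y_n$ and $\hat v_{n+1}=\hat u_{n+1}-i\lambda\hat y_n$. So the nonconstant periodic sequence $(\hat x_n,\hat y_n)$ satisfies (18).

*Step 3: stability.* For another trajectory, put $e_n=\nabla\varphi(x_n)-\hat u_n$ and $f_n=y_n-\hat y_n$. As long as $\|e_n-2i\lambda f_n\|\le r_0$, relations (18) and (24) give exactly

$$e_{n+1}=e_n-i\lambda f_n,\qquad f_{n+1}=e_n-2i\lambda f_n. \tag{25}$$

The eigenvalues of this linear system are

$$\zeta_\pm=\tfrac12-\tfrac i2\Big(2\lambda\pm\sqrt{4\lambda^2-1}\Big).$$

For $\frac12<\lambda<\frac1{\sqrt3}$ we have $2\lambda+\sqrt{4\lambda^2-1}<\sqrt3$, so $|\zeta_\pm|<1$. A sufficiently small initial deviation therefore stays in the region where (25) holds, and it tends to zero. ■

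**Remark 3.** For $\varphi=\frac12\|\cdot\|^2$, the iterates themselves obey (25). If $\lambda\ge1/\sqrt3$, then $|\zeta_+|\ge1$, and the iterates do not converge to the solution for initial data outside a proper subspace. Hence, for every $\lambda>\sigma/(2L)$, some smooth distance makes the method fail on an open set of initial data.

Theorems 1 and 2 together give the following criterion.

**COROLLARY 2.** Fix $\sigma,L,\lambda>0$. Consider all solvable problems (1) with a pseudomonotone $L$-Lipschitz operator, and all distance generating functions with constant $\sigma$ and $C^0=C$. Algorithm 1 converges to a solution for all these data and all initial points if and only if $\lambda\le\sigma/(2L)$.

## CONCLUSIONS

For continuously differentiable distance generating functions, the interval $(0,(\sqrt2-1)\sigma/L)$ of [5] has been replaced by $(0,\sigma/(2L)]$, the largest interval valid for the whole class. Convergence for $\lambda<\sigma/(2L)$ has also been proved for all locally Dini continuous distance generating functions on polyhedra, and for the endpoint step under condition (Q). In particular, the entropic methods proposed in [5] for simplexes and their products converge for pseudomonotone Lipschitz operators, even when the solutions are nonunique and lie on the boundary.

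Our results do not cover boundary points without a gradient at which the set is not polyhedral or the Dini condition fails. The theorem of [5] is stated without this restriction, but its proof does not cover such points either. We have not determined whether condition (Q) is necessary. Finally, Theorem 2 concerns the class of all distances. For a particular distance, such as the Kullback–Leibler distance, the exact bound may be larger.
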